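# A Sharp Radius for the Existence of Bounded KKT Multipliers on Sets Whose Clarke Tangent Cone Is a Subspace

Claude

*Autonomous unpublished manuscript*

*For fractional programs described by convexificators, a Mangasarian–Fromovitz type condition is known to be equivalent to nonemptiness and boundedness of the Karush–Kuhn–Tucker (KKT) multiplier set, when the equality constraints are $C^1$ and the Clarke tangent cone of the constraint set has interior points. We study how far both assumptions can be relaxed together. Consider $q\ge2$ locally Lipschitz equalities, differentiable at the solution, and a closed set whose Clarke tangent cone is a proper subspace, of dimension greater than $q$, on which the Jacobian is surjective. The equivalence holds whenever the local oscillation of the Jacobian is less than its second smallest singular value on that subspace. It can fail when the two numbers are equal. The threshold is the same in every norm between the spectral and nuclear norms. For other tangent cones with empty interior we obtain upper and lower bounds.*

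***Keywords**: Fractional problem, KKT multiplier, Convexificator, Clarke tangent cone, Radius theorem, Convex integration.*

## 1. Introduction

We ask how much regularity of the equality constraints is needed for the KKT multiplier set to be nonempty and bounded. Gauvin [5] showed that, for smooth programs, this property is equivalent to the Mangasarian–Fromovitz condition. Nonsmooth results were given in [15] and [10]. Ansari Ardali [1, Theorem 2.4] obtained the equivalence for fractional programs in terms of the convexificators of [9, 4]. That theorem assumes that the equality map $h:\mathbb R^n\to\mathbb R^q$ is $C^1$ and that the Clarke tangent cone $K$ of the constraint set $S$ has nonempty interior.

A convexificator describes a function at a single point, so it is natural to require differentiability of $h$ only at the solution $\bar x$. Multiplier rules of this kind go back to Halkin [8]; see also Ye [20]. For general closed sets there is an obstruction, discovered by Bressan [2]: two sets can meet at only one point although a Boltyanskii cone of the first is strongly transversal to the Clarke cone of the second. Sussmann [19] drew consequences for optimal control. Recently, Motta, Palladino and Rampazzo [13] gave conditions on $S$ that remove the obstruction.

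For unrestricted closed $S$, the standard quantitative tool is metric regularity. Let $K$ be a subspace and let $\sigma_1\ge\dots\ge\sigma_q>0$ be the singular values of $\nabla h(\bar x)$ on $K$. The Lyusternik–Graves theorem yields multipliers when $\nabla h$ oscillates by less than $\sigma_q$ near $\bar x$. For $S=\bar x+K$, this number is exactly the radius of metric regularity of the linearized constraint; see Dontchev, Lewis and Rockafellar [3] and Gfrerer and Kruger [6].

Our purpose is to find the corresponding radius for the multiplier theorem itself. If $K$ is a subspace and $2\le q<\dim K<n$, we show that it equals $\sigma_{q-1}$, which can be arbitrarily larger than $\sigma_q$. The same value is obtained in the Frobenius and nuclear norms. In these norms it is strictly smaller than the distance to the matrices of corank two, so the counterexample has to be built without approaching such matrices. We build it by iterating small corrugations, a method due to Nash [14], Kuiper [11] and Gromov [7]. The qualitative phenomenon is Bressan's; the exact threshold is, to our knowledge, new. For a cone that is not a subspace we prove two-sided bounds, which need not coincide.

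Section 2 contains the notation and two facts about tangent cones. In Section 3 we prove existence of multipliers below the threshold, construct the counterexample, and deduce the main theorem.

## 2. Preliminaries

The Euclidean norm is $|\cdot|$. We write $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{ri}$ for the convex hull, closure and relative interior. For a convex cone $K$, its negative polar is $K^-$ and its lineality space is $\operatorname{lin}K=K\cap(-K)$.

Let $S\subset\mathbb R^n$ be closed and $\bar x\in S$. The contingent cone $T(S,\bar x)$ consists of all limits of $(x_k-\bar x)/\tau_k$ with $x_k\in S$ and $\tau_k\downarrow0$. The Clarke tangent and normal cones are
$$T^C(S,\bar x)=\{d:\ \operatorname{dist}(x+\tau d,S)/\tau\to0\ \text{ as } S\ni x\to\bar x,\ \tau\downarrow0\},\qquad N^C(S,\bar x)=T^C(S,\bar x)^-.$$
Both are closed and convex.

**Lemma 2.1.** Let $K=T^C(S,\bar x)$.

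(a) For each $\varepsilon>0$ there is $r>0$ such that $\operatorname{dist}(x+a,S)\le\varepsilon|a|$ whenever $x\in S$, $a\in K$, $|x-\bar x|\le r$ and $|a|\le r$.

(b) $d\in K$ if and only if $\operatorname{dist}(d,T(S,x))\to0$ as $x\to\bar x$ in $S$, the value $x=\bar x$ being allowed.

Part (a) follows from the definition and compactness of the set of unit vectors of $K$. Part (b) is [18, Theorem 6.26].

Let $f^+(\bar x;d)$ and $f^-(\bar x;d)$ be the upper and lower Dini directional derivatives of $f$. Following [4]:

- A closed set $\partial^*f(\bar x)$ is an *upper semi-regular convexificator* if $f^+(\bar x;d)\le\sup_{\xi\in\partial^*f(\bar x)}\langle\xi,d\rangle$ for all $d$.
- A closed set $\partial_*f(\bar x)$ is a *lower semi-regular convexificator* if $f^-(\bar x;d)\ge\inf_{\xi\in\partial_*f(\bar x)}\langle\xi,d\rangle$ for all $d$.

For a linear map $L$ and a subspace $W$, let $\sigma_j(L|W)$ be the $j$-th largest singular value of the restriction of $L$ to $W$. It is zero if $j>\dim W$. The spectral norm $\|\cdot\|_2$ is the largest singular value, and the nuclear norm $\|\cdot\|_*$ is the sum of the singular values. We fix any norm on $q\times n$ matrices such that
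$$\|\cdot\|_2\le\|\cdot\|\le\|\cdot\|_*.$$
All Schatten norms qualify. If $h$ is locally Lipschitz and differentiable at $\bar x$, put
$$\operatorname{osc}(h,\bar x)=\limsup_{x\to\bar x}\|\nabla h(x)-\nabla h(\bar x)\|,$$
where $x$ runs over the points of differentiability. This number is zero for $C^1$ maps. Any larger number is a Lipschitz constant of $x\mapsto h(x)-\nabla h(\bar x)x$ on some ball around $\bar x$.

## 3. Main Results

We consider the problem
$$(\mathrm P)\qquad\min\ \frac{f(x)}{g(x)}\quad\text{s.t.}\quad k_i(x)\le0\ \ (i=1,\dots,m),\quad h(x)=0,\quad x\in S,$$
where $f\ge0$, $g>0$ and $h:\mathbb R^n\to\mathbb R^q$. Let $\bar x$ be a local solution with active index set $I(\bar x)$. The following assumptions are in force throughout.

- The set $S$ is closed.
- The functions $f$, $g$ and the active $k_i$ are Lipschitz near $\bar x$. The other $k_i$ are continuous at $\bar x$.
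- Bounded upper semi-regular convexificators are given for $f$ and the active $k_i$, and a bounded lower semi-regular one for $g$.
- The map $h$ is Lipschitz near $\bar x$ and Fréchet differentiable at $\bar x$.

Write $H=h^{-1}(0)$, $L=\nabla h(\bar x)$, $K=T^C(S,\bar x)$, $V=\operatorname{span}K$ and $\varphi=f(\bar x)/g(\bar x)$. Put
$$C_0=\operatorname{co}\partial^*f(\bar x)-\varphi\operatorname{co}\partial_*g(\bar x),\qquad C_i=\operatorname{co}\partial^*k_i(\bar x)\quad(i\in I(\bar x)).$$
As in [1], the multiplier set $\Lambda(\bar x)$ consists of the pairs $(\mu,\lambda)\in\mathbb R^m_+\times\mathbb R^q$ such that $\mu_i=0$ for $i\notin I(\bar x)$ and
$$0\in C_0+\sum_{i\in I(\bar x)}\mu_iC_i+L^T\lambda+N^C(S,\bar x).\tag{1}$$

**Definition 3.1.** Condition (CQ) holds at $\bar x$ if $LK=\mathbb R^q$ and some $d\in K\cap\ker L$ satisfies $\max_{\xi\in C_i}\langle\xi,d\rangle<0$ for all $i\in I(\bar x)$.

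This is a condition of Robinson's type [16]. When $\operatorname{int}K\ne\emptyset$, the equality $LK=\mathbb R^q$ means that $L$ is surjective and $\ker L$ meets $\operatorname{int}K$. In that case (CQ) is equivalent to condition (CQ2) of [1]. The statement under study is
$$\text{(CQ) holds at }\bar x\iff\Lambda(\bar x)\text{ is nonempty and bounded.}\tag{G}$$

**Definition 3.2.** Let $K$ be a closed convex cone and $L$ a matrix with $LK=\mathbb R^q$. The *radius* $\operatorname{rad}(L,K)$ is the infimum of $\operatorname{osc}(h,\bar x)$ over all problems as above for which $\nabla h(\bar x)=L$, $T^C(S,\bar x)=K$ and (G) fails.

The first lemma reduces (G) to a tangent inclusion by the usual separation argument.

**Lemma 3.3.** If $\Lambda(\bar x)$ is nonempty and bounded, then (CQ) holds. The converse is true provided that
$$K\cap\ker L\subset T(S\cap H,\bar x).\tag{2}$$

**Proof.** Define the cone $\Lambda_0$ in the same way as $\Lambda(\bar x)$, with $C_0$ deleted from (1). By convexity, $\Lambda(\bar x)+\Lambda_0\subset\Lambda(\bar x)$. Conversely, normalizing an unbounded sequence in $\Lambda(\bar x)$ gives, along a subsequence, a unit vector in $\Lambda_0$. Thus a nonempty $\Lambda(\bar x)$ is bounded if and only if $\Lambda_0=\{0\}$.

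The equality $LK=\mathbb R^q$ holds if and only if no $\lambda\ne0$ satisfies $-L^T\lambda\in K^-$. When it holds, the same normalization argument shows that $Z=K^-+\operatorname{range}L^T$ is closed. The polar of $Z$ is $K\cap\ker L$. Hence, for every nonempty compact convex set $D$,
$$0\notin D+Z\iff\max_{\xi\in D}\langle\xi,d\rangle<0\ \text{ for some }d\in K\cap\ker L.\tag{3}$$
Taking $D=\operatorname{co}\bigcup_{i\in I(\bar x)}C_i$ when $I(\bar x)\neq\emptyset$, we see that (CQ) is equivalent to $\Lambda_0=\{0\}$.

It remains to show that (CQ) and (2) imply $\Lambda(\bar x)\ne\emptyset$. Let $D$ now be the convex hull of $C_0$ and the active $C_i$, and suppose that $d$ is as in (3). By (2) there are points $\bar x+\tau_kd+o(\tau_k)$ in $S\cap H$ with $\tau_k\downarrow 0$. By the Lipschitz and continuity assumptions and the definition of convexificators, these points eventually satisfy all the inequalities, and also $f-\varphi g<0$. This contradicts optimality. Therefore $0\in D+Z$. In the resulting convex combination the coefficient of $C_0$ is positive, because $\Lambda_0=\{0\}$. Dividing by it gives (1). ∎

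**Lemma 3.4.** Let $q\ge2$ and $LK=\mathbb R^q$. Then (2) holds in each of the following cases:

(a) $\operatorname{osc}(h,\bar x)<\sigma_{q-1}(L|\operatorname{lin}K)$;

(b) $\operatorname{osc}(h,\bar x)<\sigma_q(L|V)$.

**Proof.** Assume $\bar x=0$. In case (a), let $W$ be spanned by the first $q-1$ right singular vectors of $L|\operatorname{lin}K$. In case (b), use the first $q$ right singular vectors of $L|V$. Let $\sigma=\min\{|Lv|:v\in W,\ |v|=1\}$. There is $\theta\in(0,1)$ such that, near the origin,
$$|h(x+v)-h(x)-Lv|\le\theta|Lv|\qquad(v\in W).\tag{4}$$
Let $\ell\ge\|L\|_2$ be a local Lipschitz constant of $h$.

Fix $d\in K\cap\ker L$ and $\alpha\in(0,1)$. As $\tau\downarrow0$, there are points $x^0=\tau d+o(\tau)$ in $S$, and $h(x^0)=o(\tau)$. It suffices to find, for small $\tau$, a point of $S\cap H$ within $C\alpha\tau$ of $x^0$, with $C$ independent of $\alpha$ and $\tau$. All points and increments below are $O(\tau)$. Thus (4), and Lemma 2.1(a) with any fixed $\varepsilon\le1$, apply for small $\tau$.

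**(a)** Let $P$ be the orthogonal projection onto the hyperplane $LW$, and let $\nu$ be a unit normal to $LW$. Choose $a_\pm\in K$ with $La_\pm=\pm\nu$. Put
$$c_0=\max|a_\pm|,\qquad\theta'=\frac{1+\theta}2,\qquad c_1=\frac{2\ell c_0}{1-\theta'},\qquad c_2=c_0+\frac{c_1}\sigma.$$
Fix $\varepsilon\in(0,1]$ with $\theta+\ell\varepsilon/\sigma\le\theta'$ and $\ell c_2\varepsilon\le1/2$.

A *step with drift* $a\in K$ from $x\in S$ is defined as follows. Take $v\in W$ with $Lv=-Ph(x)$. Since $a+v\in K$, we can choose $x'\in S$ with $|x'-x-a-v|\le\varepsilon|a+v|$. We have $|v|\le|Ph(x)|/\sigma$, and (4) gives $|Ph(x+v)|\le\theta|Ph(x)|$. Hence
$$|Ph(x')|\le\theta'|Ph(x)|+2\ell|a|.\tag{5}$$
Repeated steps with zero drift from $x^0$ therefore converge to a point $x^*=x^0+o(\tau)$ of $S$ with $Ph(x^*)=0$.

For a positive integer $N$, let $\eta=\alpha\tau/N$. Form two chains starting at $x^*$, each of $N$ steps, with drifts $\eta a_+$ and $\eta a_-$ respectively. By (5), we have $|Ph|\le c_1\eta$ along both chains. Each step has length at most $2c_2\eta$. Since $\nu\perp LW$, it increases $\pm\langle\nu,Lx\rangle$ by at least $\eta-\ell\varepsilon c_2\eta\ge\eta/2$.

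Differentiability at the origin now gives $\pm\langle\nu,h\rangle\ge\alpha\tau/2-o(\tau)>0$ at the respective endpoints, uniformly in $N$. Thus $\langle\nu,h\rangle$ changes sign along the joined chain. At one of its points we therefore have $|h|\le(c_1+2\ell c_2)\eta$. Letting $N\to\infty$, we obtain a point of $S\cap H$ within $2c_2\alpha\tau$ of $x^*$.

**(b)** By (4), the map $v\mapsto v-(L|W)^{-1}h(x+v)$ is a contraction of the ball $|Lv|\le|h(x)|/(1-\theta)$ of $W$, in the norm $|Lv|$. Thus for each small $x$ there is $v\in W$ with
$$h(x+v)=0,\qquad|v|\le c|h(x)|,\qquad\text{where } c=\frac1{\sigma(1-\theta)}.$$
Since $L(\operatorname{ri}K)=\operatorname{ri}(LK)=\mathbb R^q$, there is $a\in\ker L$ such that $a+v\in K$ for all $v\in V$ with $|v|\le1$. Fix $\varepsilon\in(0,1]$ with $\ell\varepsilon(|a|+1)\le1/(2c)$, and put $r_i=2^{-i}\alpha\tau$.

We construct points $x^i\in S$ with $|h(x^i+2r_ia)|\le r_i/c$. For small $\tau$, the point $x^0$ qualifies. Given $x^i$, there is a zero $x^i+2r_ia+v$ of $h$ with $v\in W$ and $|v|\le r_i$. Since $r_ia+v\in K$, there is $x^{i+1}\in S$ within $\varepsilon r_i(|a|+1)$ of $x^i+r_ia+v$. The point $x^{i+1}+2r_{i+1}a$ is within the same distance of that zero, which completes the induction.

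The points $x^i$ converge to a point of $S\cap H$ within $4(|a|+1)\alpha\tau$ of $x^0$. ∎

We turn to the counterexample. Let $X=\mathbb R^2\times\mathbb R^l\times\mathbb R$, with orthonormal coordinates $x=(y,t,z)$. Fix $\beta\ge0$ and put
$$b=(\beta,0),\qquad w=y+zb,\qquad s=(t,z),\qquad\Omega=\mathbb R^{l+1}\setminus\{0\}.$$
We also use $(w,s)$ as coordinates, but norms of derivatives always refer to $(y,t,z)$. The differentials $dy,dt,dz,dw$ are regarded as linear maps on $X$.

The next lemma perturbs the equation $w=0$ so that, near the origin, all tangent spaces of the punctured solution set are almost parallel to the hyperplane $z=0$.

**Lemma 3.5.** There are a smooth map $\gamma:\Omega\to\mathbb R^2$ and an everywhere differentiable map $E:X\to\mathbb R^2$, smooth off the origin, such that:

(i) $|\gamma(s)|\le|s|^2$, $\ \|\partial_t\gamma(s)\|_*\le|s|$ and $|\partial_z\gamma(s)|\ge1/|s|$;

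(ii) $|E(x)|\le|s|^2$ and $\|\nabla E(x)\|_*\le1+|s|$;

(iii) $w=E(x)$ if and only if either $x=0$, or $s\ne0$ and $w=\gamma(s)$.

**Proof.** *Step 1: model derivatives.* For $u=(u_1,u_2)$ with $u_1\le1$, put $v=u-b$ and
$$M(u)=\mathrm{Id}-\frac{uv^T}{1+|v|^2},\qquad A(u)=M(u)(dw-u\,dz).$$
Direct computation gives
$$dw-A(u)=u\,\frac{\langle v,dy\rangle+dz}{1+|v|^2},\qquad\det M(u)=\frac{1+\beta^2-\beta u_1}{1+|v|^2}>0.$$
The first map has rank at most one and norm $|u|/\sqrt{1+|v|^2}$. Also $1+|v|^2-|u|^2=1+\beta^2-2\beta u_1\ge0$. Therefore
$$\|dw-A(u)\|_*\le1,\qquad\|M(u)\|_2\le2.\tag{6}$$

*Step 2: small loops in a triangle.* Let $R=R(s)=3+3/|s|$. Let $\Delta(s)$ be the open triangle with vertices $(-R,0)$ and $(1,\pm(R+1))$. It contains $0$ and lies in $\{u_1<1\}$. Its barycentric coordinates are
$$\alpha_0=\frac{1-u_1}{R+1},\qquad\alpha_\pm=\frac{R+u_1\pm u_2}{2R+2}.$$
On $\Delta(s)$ define
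$$\Phi(s,u)=\frac{4\alpha_+\alpha_-}{\alpha_0^2}=\frac{(R+u_1)^2-u_2^2}{(1-u_1)^2}.$$
Then $\Phi(s,0)=R^2$. If $|u|\le R/3$, the numerator of the last fraction is at least $R^2/3$ and its denominator is at most $4R^2/9$. Consequently,
$$\Phi(s,u)\le\tfrac12\ \Longrightarrow\ |u|>R/3>1/|s|.\tag{7}$$

For $\delta\ge0$, let $B(\delta)$ be the mean of $e^{\delta\cos\vartheta}$ over a period. Thus $B(0)=1$, and $B(\delta)>1$ for $\delta>0$. Given $u\in\Delta(s)$, consider the triple
$$\Big(\alpha_0,\ \ \alpha_+\frac{e^{\delta\cos\vartheta}}{B(\delta)},\ \ \alpha_-\frac{e^{-\delta\cos\vartheta}}{B(\delta)}\Big).$$
Its mean is $(\alpha_0,\alpha_+,\alpha_-)$, so the sum $\Sigma(\vartheta)$ of its entries has mean one. Dividing the triple by $\Sigma(\vartheta)$ gives the barycentric coordinates of a loop in $\Delta(s)$. Reparametrize this loop by $\theta=\int_0^\vartheta\Sigma$ and call the result $U(s,u,\delta,\theta)$.

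The map $U$ is smooth in all variables and $2\pi$-periodic in $\theta$, and $U=u$ when $\delta=0$. By the change of variables $d\theta=\Sigma\,d\vartheta$ and the homogeneity of $\Phi$ in the barycentric coordinates,
$$\frac1{2\pi}\int_0^{2\pi}U\,d\theta=u,\qquad\Phi(s,U)=B(\delta)^{-2}\Phi(s,u).\tag{8}$$
The barycentric coordinates of $U$ and $u$ differ by factors in $[e^{-3\delta},e^{3\delta}]$. Hence $U-u\to0$ as $\delta\to0$, uniformly in $\theta$, in $u\in\Delta(s)$, and in $s$ on compact subsets of $\Omega$.

*Step 3: one corrugation.* Let $\gamma:\Omega\to\mathbb R^2$ and $G:\mathbb R^2\times\Omega\to\mathbb R^2$ be smooth, and write $u=\partial_z\gamma$. Call $(\gamma,G)$ *admissible* if:

- (A1) $u(s)\in\Delta(s)$, $\ |\gamma|<|s|^2$ and $\|\partial_t\gamma\|_*<|s|/8$;
- (A2) $G$ vanishes exactly on the graph $\{w=\gamma(s)\}$, and $G=M(u)(w-\gamma)$ on an open neighborhood of this graph;
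- (A3) $|G-w|<|s|^2$, and $G=w$ wherever $|w|\ge|s|^2$;
- (A4) $\|\nabla G-dw\|_*<1+|s|$.

The pair $\gamma=0$, $G=w$ is admissible.

**Claim.** For every compact $C\subset\Omega$ there is $\delta_C>0$ with the following property. Let $(\gamma,G)$ be admissible, let $\psi:\Omega\to[0,1]$ be smooth with support in $C$, and let $\varepsilon>0$. Then there is an admissible pair $(\tilde\gamma,\tilde G)$, equal to $(\gamma,G)$ for $s\notin C$, such that $\tilde u=\partial_z\tilde\gamma$ satisfies
$$\Phi(s,\tilde u(s))\le(1+\varepsilon)\,B(\delta_C\psi(s))^{-2}\,\Phi(s,u(s)).\tag{9}$$

We choose positive parameters in the order $\eta,r,N,r'$. The number $\eta$ will depend only on $C$. By Step 2, choose $\delta_C$ so that $|U-u|\le\eta$ whenever $s\in C$ and $\delta\le\delta_C$. Abbreviate $U(s,\theta)=U(s,u(s),\delta_C\psi(s),\theta)$, and set
$$p(s)=\frac1N\int_0^{Nz}\big(U(s,\theta)-u(s)\big)\,d\theta,\qquad\tilde\gamma=\gamma+p.$$
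The map $p$ is supported in $C$. By (8), the integral is periodic in its upper limit. Hence, uniformly on $C$,
$$p=O(1/N),\qquad\partial_tp=O(1/N),\qquad\tilde u=U(s,Nz)+O(1/N).\tag{10}$$
By compactness and (8), for large $N$ the map $\tilde\gamma$ satisfies (A1) and (9), and $|\tilde u-u|\le2\eta$.

Put $\omega=w-\gamma$ and $\tilde\omega=w-\tilde\gamma$. Take $r\le1$ so small that the compact tube $\mathcal T=\{s\in C,\ |\omega|\le r\}$ lies both in the neighborhood in (A2) and in $\{|w|<|s|^2\}$. Require $|p|<r/4$ and $r'<r/4$. Fix, once and for all, a smooth function $\chi:\mathbb R^2\to[0,1]$ supported in the open unit disc and equal to one on the disc of radius $1/2$. Define
$$G_1=G-\chi(\omega/r)M(u)p,\qquad\tilde G=G_1+\chi(\tilde\omega/r')\big(M(\tilde u)-M(u)\big)\tilde\omega.$$
Outside $\mathcal T$ we have $\tilde G=G$. Condition (A3) persists if $N$ is large and $r'$ is small.

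We check (A2). On the compact set $\operatorname{cl}\bigcup_{s\in C}\Delta(s)$, the map $M$ is Lipschitz and $M^{-1}$ is bounded. So, for $\eta$ small in terms of $C$, all matrices on the segment from $M(u)$ to $M(\tilde u)$ are invertible. At points of $\mathcal T$ with $|\tilde\omega|\le r'$, the vector $\tilde G$ is such a matrix applied to $\tilde\omega$. Moreover, $\tilde G=M(\tilde u)\tilde\omega$ near the new graph. At the other points of $\mathcal T$,
$$\tilde G=G_1=M(u)\big(\omega-\chi(\omega/r)p\big).$$
A zero there would have $|\omega|<r/4$, hence $\chi(\omega/r)=1$ and $\tilde\omega=0$, which is impossible.

We check (A4). The last formula for $G_1$ holds on a neighborhood of $\mathcal T$. Differentiating it and using (10), we get on $\mathcal T$
$$\nabla G_1=A(u)-M(u)\,\partial_t\gamma\,dt-\chi(\omega/r)M(u)(\tilde u-u)\,dz+O(r)+O\!\Big(\frac1{Nr}\Big),$$
where the implied constants do not depend on $r$ or $N$. By (6) and (A1), the second and third terms have nuclear norms at most $|s|/4$ and $4\eta$.

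Next consider $\tilde G-G_1$. The derivative of $\chi(\tilde\omega/r')\tilde\omega$ is bounded by a fixed multiple of $\|\nabla\tilde\omega\|_*$. By (A1) for $\tilde\gamma$, this is bounded in terms of $C$ alone. It is multiplied by $M(\tilde u)-M(u)$, whose norm is at most $\eta$ times a constant depending on $C$. Differentiating $M(\tilde u)-M(u)$ contributes $O(r')$, with a constant that may depend on $N$. Altogether, on $\mathcal T$,
$$\|\nabla\tilde G-A(u)\|_*\le\frac{|s|}4+c_C\,\eta+O(r)+O\!\Big(\frac1{Nr}\Big)+O(r'),$$
where $c_C$ depends only on $C$ and the fixed data $\beta,\chi$. Choose $\eta$ with $c_C\eta<\min_C|s|/4$. Then take $r$ small, $N$ large and $r'$ small. The right side becomes less than $|s|$, and (A4) follows from (6). This proves the claim.

*Step 4: iteration.* Choose smooth functions $\psi_j:\Omega\to[0,1]$, $j\ge1$, whose supports $C_j$ are compact and locally finite in $\Omega$, and such that the sets $\{\psi_j=1\}$ cover $\Omega$. Choose integers $n_j$ with
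$$B(\delta_{C_j})^{2n_j}\ge4\max_{C_j}R^2.$$
Starting from $\gamma=0$, $G=w$, apply the claim $n_1$ times with $\psi_1$, then $n_2$ times with $\psi_2$, and so on. Choose the successive numbers $\varepsilon$ so that the product of all factors $1+\varepsilon$ is at most $2$.

Each compact subset of $\Omega$ is affected only finitely often, so the limit $(\gamma,G)$ is admissible. By (9), $\Phi(s,\partial_z\gamma(s))\le1/2$ everywhere. Thus (7) and (A1) give (i).

Put $E=w-G$ where $s\ne0$, and $E=0$ where $s=0$. By (A3), $E$ vanishes near every point with $s=0$ and $w\ne0$. Also $|E|\le|s|^2$, so $\nabla E(0)=0$. Now (ii) and (iii) follow from (A2)–(A4). ∎

We next construct a set that avoids the graph of $\gamma$ and has a prescribed Clarke tangent cone.

**Lemma 3.6.** Let $\gamma$ be as in Lemma 3.5. Let $K$ be a closed convex cone spanning the hyperplane $\{z=0\}$ of $X$. Suppose that some nonzero $d_0\in\operatorname{ri}K$ satisfies $w(d_0)=0$. Then there is a closed set $S\subset X$, containing $0$ and disjoint from the graph of $\gamma$, with $T^C(S,0)=K$.

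**Proof.** Let $u=\partial_z\gamma$, and let $u^\perp$ be its rotation through a right angle. Denote the four vectors $(\pm u\pm u^\perp)/|u|$ by $\nu_1(s),\dots,\nu_4(s)$. Choose a smooth positive function $\rho$ on $\Omega$ such that
$$\rho\le|s|^2,\qquad|\nabla\rho|\le1,\qquad\rho\,\|\nabla\nu_i\|_2\le1.$$
A sum $\sum_j c_j\psi_j$, with $\psi_j$ as in Step 4 and sufficiently small $c_j>0$, will do. Let $e$ be the unit vector of the $z$-axis, and put
$$\zeta_i=\langle\nu_i,w-\gamma\rangle-\rho,\qquad \mathcal O=\{x:\ s\ne0,\ \zeta_i(x)<0\text{ for all }i\},\qquad S=(K+\mathbb Re)\setminus \mathcal O.$$
The set $\mathcal O$ is open and contains the graph of $\gamma$. Thus $S$ is closed and avoids the graph.

At points of $\operatorname{cl}\mathcal O$ with $s\ne0$ we have $|w-\gamma|\le\rho$, so $|w|\le2|s|^2$. In particular, the origin is the only point of $\operatorname{cl}\mathcal O$ with $s=0$. By Lemma 3.5(i) and the choice of $\rho$, on $\operatorname{cl}\mathcal O\setminus\{0\}$ near the origin we have $\nabla\zeta_i=-\langle\nu_i,u\rangle\,dz+O(1)$. Since $\langle\nu_i,u\rangle=\pm|u|$ and $|u|\ge1/|s|$,
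$$\frac{\nabla\zeta_i(x)}{|u(s)|}\to\mp\,dz\qquad\text{as }x\to0\text{ in }\operatorname{cl}\mathcal O\setminus\{0\}.\tag{11}$$
Both signs occur among the four indices.

Let $d\in K$ and $x\in S$. There are three cases.

- If $x\notin\operatorname{cl}\mathcal O$, then $d\in T(S,x)$.
- If $x\in\operatorname{cl}\mathcal O\setminus\{0\}$, then $\zeta_i(x)=0$ for some $i$. By (11), for $x$ near $0$ we have $\nabla\zeta_i(x)(d+\delta_xe)>0$ for numbers $\delta_x$ that tend to zero as $x\to0$. Hence $d+\delta_xe\in T(S,x)$.
- If $x=0$, every $a\in K+\mathbb Re$ with $w(a)\ne0$ satisfies $\tau a\in S$ for small $\tau>0$. Such vectors are dense in $K+\mathbb Re$, so $T(S,0)=K+\mathbb Re$.

Lemma 2.1(b) gives $K\subset T^C(S,0)\subset K+\mathbb Re$.

Finally, fix $i$ and let $x_\tau$ be the point with $s=\tau s(d_0)$ and $w=\gamma(s)+\rho(s)\nu_i(s)/2$. At this point $\zeta_i=0$ and the other three functions are negative. Since $x_\tau=\tau d_0+O(\tau^2)$, it is interior to $K+\mathbb Re$ in $X$ for small $\tau>0$. Therefore
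$$T(S,x_\tau)=\{a\in X:\nabla\zeta_i(x_\tau)a\ge0\}.$$
Let $\tau\downarrow0$ and use both signs in (11). By Lemma 2.1(b), $z=0$ on $T^C(S,0)$. Hence $T^C(S,0)=K$. ∎

We can now state the main theorem.

**Theorem 3.7.** Let $q\ge2$. Let $K\subset\mathbb R^n$ be a closed convex cone with $V=\operatorname{span}K\ne\mathbb R^n$, and let $L$ be a $q\times n$ matrix with $LK=\mathbb R^q$ and $K\cap\ker L\ne\{0\}$.

(i) The equivalence (G) holds for every problem (P) with $\nabla h(\bar x)=L$, $T^C(S,\bar x)=K$ and
$$\operatorname{osc}(h,\bar x)<\max\{\sigma_{q-1}(L|\operatorname{lin}K),\ \sigma_q(L|V)\}.$$

(ii) There is a problem (P), with smooth $f,g$ and no inequalities, whose only feasible point is $\bar x=0$, such that $\nabla h(0)=L$, $T^C(S,0)=K$, (CQ) holds and $\Lambda(0)=\emptyset$. Its map $h$ is everywhere differentiable and satisfies
$$|h(x)-Lx|\le\sigma_{q-1}(L|V)\,|x|^2,\qquad\|\nabla h(x)-L\|_*\le\sigma_{q-1}(L|V)\,(1+|x|).\tag{12}$$

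In particular, if $K$ is a subspace, then in every norm between the spectral and nuclear norms
$$\operatorname{rad}(L,K)=\sigma_{q-1}(L|K),$$
and the infimum defining the radius is attained.

**Proof.** Part (i) follows from Lemmas 3.3 and 3.4.

For (ii), choose a unit vector $e\perp V$. Let $X=V\oplus\mathbb Re$, and let $\pi$ be the orthogonal projection of $\mathbb R^n$ onto $X$. Take a singular value decomposition of $L|V$, and let $Y\subset V$ be the plane spanned by the right singular vectors numbered $q-1$ and $q$. The map $Q=L|Y$ is injective, and $\|Q\|_2=\sigma_{q-1}(L|V)$.

Let $P$ be the orthogonal projection of $\mathbb R^q$ onto $LY$. Then $PL$ vanishes on $V\cap Y^\perp$. Define $b\in Y$ by $Qb=PLe$. Choose orthonormal coordinates $y$ on $Y$ in which $b=(\beta,0)$ with $\beta\ge0$. Complete them by orthonormal coordinates $t$ on $V\cap Y^\perp$ and $z$ along $e$. Then
$$PLx=Q(y+zb)=Qw\qquad(x\in X).\tag{13}$$

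With $E$ from Lemma 3.5, define
$$h(x)=Lx-QE(\pi x).$$
Lemma 3.5(ii) gives (12). In particular, $h$ is locally Lipschitz and $\nabla h(0)=L$.

Since $L(\operatorname{ri}K)=\mathbb R^q$, there is $d_0\in\operatorname{ri}K\cap\ker L$. Adding a nonzero element of $K\cap\ker L$ if necessary, we may assume $d_0\ne0$. By (13), $w(d_0)=0$. Let $S$ be the set given by Lemma 3.6. If $x\in S$ and $h(x)=0$, then (13) gives $w=E(x)$. As $S$ avoids the graph of $\gamma$, Lemma 3.5(iii) forces $x=0$.

Take $f(x)=\exp(-\langle d_0,x\rangle)$ and $g=1$, with convexificators $\{-d_0\}$ and $\{0\}$. The origin is the only feasible point, so it is the solution. Condition (CQ) holds because $LK=\mathbb R^q$. A multiplier would give $d_0=L^T\lambda+\xi$ with $\xi\in K^-$. Then $|d_0|^2=\langle\xi,d_0\rangle\le0$, a contradiction. Hence $\Lambda(0)=\emptyset$.

Finally, (12) implies $\operatorname{osc}(h,0)\le\sigma_{q-1}(L|V)$. If $K$ is a subspace, then $\operatorname{lin}K=V$ and the bounds in (i) and (ii) coincide. ∎

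The following example compares the radius with the distances to matrices of lower rank.

**Example 3.8.** Let $n=4$, $q=2$, $K=\{x_4=0\}$ and $Lx=(ax_1,x_2)$ with $a>1$. In the nuclear norm, Mirsky's theorem [12] shows that $L|K$ is at distance $1$ from the nonsurjective maps and at distance $a+1$ from the maps of corank two. Theorem 3.7 gives
$$1<\operatorname{rad}(L,K)=a<a+1.$$
Thus, under (CQ), multipliers exist for every closed set with tangent cone $K$ and every oscillation below $a$, although the radius of metric regularity of $L|K$ is only $1$. On the other hand, (12) shows that in the counterexample all Jacobians near the origin, and all their convex combinations, stay uniformly away from corank two on $K$.

**Remark 3.9.** If $LK=\mathbb R^q$ and one of the other hypotheses of Theorem 3.7 fails, then (2) always holds, so the radius is infinite.

- If $K\cap\ker L=\{0\}$, inclusion (2) is trivial.
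- If $q=1$, the proof of Lemma 3.4(a) applies with $W=\{0\}$ and $P=0$, and it needs no bound on the oscillation.
- If $\operatorname{int}K\ne\emptyset$, let $d\in\operatorname{int}K\cap\ker L$. By Rockafellar's hypertangent theorem [17], $\bar x+\tau(d+v)\in S$ for all small $\tau>0$ and $|v|$. Brouwer's theorem, used as in [8], gives $v=o(1)$ with $h(\bar x+\tau(d+v))=0$. Such vectors $d$ are dense in $K\cap\ker L$.

For a cone satisfying the hypotheses of Theorem 3.7 that is not a subspace, the theorem determines the radius whenever its two bounds agree, for instance when $\sigma_{q-1}(L|V)=\sigma_q(L|V)$. We have not determined the radius in the remaining cases.
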